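# Three Segments Give a Dubins Vehicle Full Reachability under Uniformly Slower Currents That Vary in Space and Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mittal, Song, Gupta and Wettergren proved that, in a constant current slower than the vehicle, a Dubins vehicle can reach every pose along an $LSL$ path (left turn, constant heading, left turn) with arcs shorter than $4\pi$. This paper removes the assumption that the current is constant. Let the vehicle have unit speed and unit maximum turn rate. Let the current be measurable in time, locally Lipschitz in position, and of speed at most $\nu<1$. We prove three results. 1) Every pose is reached by an $LSL$ or an $SLS$ path that turns through less than $4\pi$ in total. Any total turning above $\pi+2\arcsin\nu$ that matches the goal heading can be prescribed, and this threshold is sharp. 2) For $\nu>0$, $LSL$ paths with unrestricted arcs reach every pose in all steady currents of Lipschitz constant at most $\lambda$ if and only if $\lambda<1$. If $\lambda\le(1-\nu)/22$, arcs shorter than $4\pi$ suffice, even in unsteady currents. 3) In spatially uniform currents, the best $4\pi$-arc $LSL$ or $RSR$ path exceeds the minimum time by at most $2\pi/(1-\nu)$, and this is sharp. The results guarantee existence and cost; they do not give closed forms in nonuniform currents.

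**Index Terms.** Dubins vehicles, nonuniform currents, reachability, winding number.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $z,\theta,u$ | Position in $\mathbb C$, heading, turn rate |
| $(g,\theta_f)$ | Goal pose, with $\theta_f\in[0,2\pi)$ |
| $w(z,t)$ | Current velocity |
| $\nu,\delta$ | Bound on the current speed, and $\delta=\arcsin\nu$ |
| $\lambda$ | Bound on the shear (Lipschitz constant of $w$ in $z$) |
| $\Theta$ | Total turning of a path |
| $F,E$ | End positions of $LSL$ and $SLS$ paths |
| $T^*$ | Infimum of the travel time over all controls |

## I. Introduction

### A. Background

A Dubins vehicle moves at constant speed with a bounded turn rate. In still water, its shortest paths have at most three segments [1]. Each is a left turn $L$ or a right turn $R$ at the maximum rate, or a constant-heading segment $S$. Such a short list of types reduces steering to finding a few numbers.

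For a constant current, Mittal, Song, Gupta and Wettergren [2] studied the types $LSL$ and $RSR$. With arcs shorter than $2\pi$, these can miss the goal. The main theorem of [2] states that each type reaches every pose once arcs shorter than $4\pi$ are allowed. Currents that vary in space and time were left as future work.

### B. The Challenge of Nonuniform Currents

The proof in [2] uses a frame that drifts with the current. For a fixed first arc and a fixed total turning, the reachable goals form a ray. This ray returns to itself when the first arc grows by $2\pi$. In a nonuniform current there is no such frame, and the theorem itself can fail.

*Example:* Use the normalized model (1) below, with start pose $(0,0)$. For $0<\nu<1$, consider the vortex

$$w(z)=i f(\rho)\frac{z-i}{\rho},\qquad \rho=|z-i|,\qquad f(\rho)=\min\{(\rho-1)_+,\nu\},$$

where $x_+=\max\{x,0\}$ and $w(i)=0$. Its speed is at most $\nu$. It is $1$-Lipschitz, since its Jacobian has singular values $|f'|$ and $f/\rho$ almost everywhere.

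Take the goal pose $(-i\nu,0)$. The left turns through the start and the goal, parametrized by heading, are

$$P(s)=i-ie^{is},\qquad Q(s)=i-i(1+\nu)e^{is}.$$

An $LSL$ path must hold some heading $\alpha$ while moving from $P(\alpha)$ to $Q(\alpha)$. This displacement is nonzero and perpendicular to the heading. However, an $S$ segment advances along its heading at a rate of at least $1-\nu$. Thus no $LSL$ path reaches the goal, however long its arcs and however weak the current.

### C. Our Approach

**1) Pairing $LSL$ with $SLS$.** We add the type $SLS$, which is not one of the six Dubins types. Superscripts denote durations, which may be zero.

**Definition 1.** Following [2], a *$4\pi$-arc path* is one whose turns are each shorter than $4\pi$. A family of paths gives *full reachability* in a current if it contains a path to every goal pose.

**2) Replacing rays by winding.** The families $LSL$ and $SLS$ share the degenerate paths $SL$ and $LS$. If all $LSL$ paths miss the goal, the end positions of these degenerate paths must wind around it. If all $SLS$ paths miss the goal, that winding is limited. These two requirements conflict once the total turning exceeds $\pi+2\delta$.

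**3) Comparison with the optimum.** An identity valid for every control lets us compare our paths with time-optimal ones without knowing their structure.

### D. Our Contributions

For locally Lipschitz currents of speed at most $\nu<1$, the paper proves the following.

- The $4\pi$-arc $LSL$ and $SLS$ paths together give full reachability, with no restriction on the size of the shear or on the time variation. The turning threshold $\pi+2\delta$ is sharp (**Theorem 1**).
- $LSL$ paths alone suffice if $\lambda\le(1-\nu)/22$, using $4\pi$-arcs, or if the current is steady and $\lambda<1$, using explicitly bounded arcs (**Theorem 2**). This contains the main theorem of [2].
- The steady threshold $\lambda=1$ is sharp for every $\nu>0$, and adding $RSR$ paths does not raise it (**Theorem 3**).
- In spatially uniform currents, the worst-case time loss of the $4\pi$-arc $LSL$ and $RSR$ paths is exactly $2\pi/(1-\nu)$. If a four-segment type and its mirror image are added, the bound extends to nonuniform currents with an extra term proportional to $T^*$ (**Theorem 4**).

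### E. Organization

Section II discusses earlier work, and Section III sets up the model. Section IV states three lemmas, which Section V uses to prove the theorems. Sections VI and VII discuss their scope and the remaining questions. The three lemmas are proved in the Appendix.

## II. Literature Review

Constant currents are well understood. McGee, Spry and Hedrick [3] reduced the problem to intercepting a moving target. Techy and Woolsey [4] worked with trochoids and solved the $LSL$ and $RSR$ cases analytically. Bakolas and Tsiotras [5] studied controllability and the optimal synthesis. After [2], Moon et al. [6] reduced the number of candidates to be examined, and Wu and Chen [7] gave a method for finding all roots of the candidate equations. Buzikov and Galyaev [8] treated interception, with prescribed heading, of a target on a known trajectory. This covers currents that depend on time only. All of these reductions need a current that is the same at every position.

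For variable winds, McNeely, Iyer and Chandler [9] and Iyer, Arizpe and Chandler [10] proved that minimum-time trajectories exist under sufficient conditions on the field. These are the closest earlier existence results known to us. Caillau et al. [11] studied controllability and minimum time for marine versions of the model. Oettershagen et al. [12] adapted Dubins paths numerically to nonuniform wind. The types $SLS$ and $SRS$ have been used as additional candidates for conflict avoidance by Feurgard et al. [13]. We know of no earlier theorem that gives a fixed list of three-segment types for all currents of the class considered here.

Our proof develops the rotating-ray argument of [2]. Topological proofs of controllability under bounded perturbations are classical; see Lukes [14]. The proof of Lemma 4 below is a routine argument of that kind. The step that gives three segments and the sharp threshold is the pairing of $LSL$ with $SLS$.

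## III. Problem Description and Solution

### A. Problem Description

Identify the plane with $\mathbb C$. In units where the vehicle speed and the maximum turn rate are $1$, the motion is

$$\dot z=e^{i\theta}+w(z,t),\qquad \dot\theta=u,\qquad |u|\le1,\qquad z(0)=0,\quad\theta(0)=0. \tag{1}$$

The segments $L,S,R$ correspond to $u=1,0,-1$. Thus an $S$ segment has constant heading, although its ground track may bend. A path reaches $(g,\theta_f)$ at time $T$ if $z(T)=g$ and $\theta(T)\equiv\theta_f$. All congruences are modulo $2\pi$.

**Definition 2.** A current $w:\mathbb C\times[0,\infty)\to\mathbb C$ is *admissible* if

- it is measurable in $t$;
- on each bounded set of $(z,t)$, it is Lipschitz in $z$ uniformly in $t$; and
- $|w|\le\nu$ everywhere, for a constant $\nu<1$.

It has *shear at most $\lambda$* if $|w(z,t)-w(z',t)|\le\lambda|z-z'|$ for all $z,z',t$. It is *steady* if it does not depend on $t$, and *uniform* if it does not depend on $z$.

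In an admissible current, each measurable control gives a unique trajectory. By Gronwall's inequality, the end pose of a path of a given type is a locally Lipschitz function of its segment durations. Reflection in the real axis exchanges $L$ and $R$ and preserves Definition 2, so every statement below has a mirror version.

Put

$$c=i(1-e^{i\theta_f}),\qquad d=|g-c|.$$

The center $z+ie^{i\theta}$ of the left turning circle has velocity $(1-u)e^{i\theta}+w$. Therefore every path with final heading $\theta_f$ satisfies

$$z(T)=c+\int_0^T(1-u)e^{i\theta}\,dt+\int_0^T w(z(t),t)\,dt. \tag{2}$$

### B. Solutions for the $LSL$ and $SLS$ Paths

Fix $\Theta\ge0$ with $\Theta\equiv\theta_f$.

**1) $L^\alpha S^\beta L^{\Theta-\alpha}$ path.** Let $F(\alpha,\beta)$ be its end position, for $0\le\alpha\le\Theta$ and $\beta\ge0$. By (2),

$$|F(\alpha,\beta)-g-\beta e^{i\alpha}|\le d+\nu(\Theta+\beta). \tag{3}$$

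In a steady current, the two turns can be computed in advance. Let $P$ and $Q$ solve

$$\zeta'(s)=e^{is}+w(\zeta(s)),\qquad\text{with } P(0)=0\text{ and } Q(\Theta)=g. \tag{4}$$

Let $X(\alpha,\beta)$ be the position after $L^\alpha S^\beta$, so that $X(\alpha,0)=P(\alpha)$. Since the current does not depend on time,

$$F(\alpha,\beta)=g\iff X(\alpha,\beta)=Q(\alpha). \tag{5}$$

**2) $S^aL^\Theta S^b$ path.** Let $E(a,b)$ be its end position, for $a,b\ge0$. Identical controls give identical end positions, so in every admissible current

$$F(\alpha,0)=F(0,0),\qquad E(a,0)=F(0,a),\qquad E(0,b)=F(\Theta,b). \tag{6}$$

## IV. Reachability Analysis under Nonuniform Currents

### A. Winding of Constant-Heading Segments

A continuous, nowhere zero complex function on a convex set has a continuous argument. This argument is unique up to a constant multiple of $2\pi$. The first lemma bounds it for a family of curves that move steadily to the right.

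**Lemma 1.** *Let $J$ be a compact interval and $0\le\mu<1$. Let $H:J\times[0,\infty)\to\mathbb C$ be continuous and nowhere zero, with*

$$|H(s,b+h)-H(s,b)-h|\le\mu h\qquad(s\in J,\ b,h\ge0). \tag{7}$$

*Then $H$ has a continuous argument $\psi$ such that $|\psi(s,b)|<\pi/2$ for all sufficiently large $b$, and*

$$|\psi(s,0)|<\pi+\arcsin\mu\qquad(s\in J).$$

*In particular, any two values of $\psi(\cdot,0)$ differ by less than $2\pi+2\arcsin\mu$.*

*Proof.* See Appendix A.

Along an $S$ segment, (7) holds with $\mu=\nu$ in coordinates aligned with the heading. The next lemma shows that, under small shear, a similar estimate survives a final turn.

**Lemma 2.** *Let an admissible current have shear at most $\lambda$. If $0\le\Theta-\alpha\le4\pi$ and $\alpha,\beta,h\ge0$, then*

$$|F(\alpha,\beta+h)-F(\alpha,\beta)-he^{i\alpha}|\le\big[\nu+4\lambda(1+e^{2\pi\lambda})^2\big]h.$$

*Proof.* See Appendix B.

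### B. An Obstruction for Both Turning Directions

The vortex of Section I-B obstructs $LSL$ paths. With slightly more shear, one current can obstruct both $LSL$ and $RSR$ paths.

**Lemma 3.** *Let $0<\tau\le1/4$. For all sufficiently small $\varepsilon>0$, there is a steady current $w$, of speed at most $2\varepsilon$ and shear at most $1+2\tau$, with the following property. The solutions $P_\pm,Q_\pm$ of*

$$\zeta'(s)=e^{\pm is}+w(\zeta(s)),\qquad\text{with } P_\pm(0)=0\text{ and } Q_\pm(0)=-i\varepsilon,$$

*are $2\pi$-periodic and satisfy*

$$Q_\pm(s)-P_\pm(s)=-i\varepsilon e^{\pm i\chi(s)},\qquad |\chi(s)-s|\le\tau,$$

*for a real function $\chi$.*

*Proof.* See Appendix C.

## V. Theoretical Properties of the Proposed Paths

**Roadmap of this section.** Theorem 1 is the main result. Theorems 2 and 3 examine when the $SLS$ paths can be omitted. Theorem 4 concerns travel time.

### A. Full Reachability of $LSL$ and $SLS$ Paths

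**Theorem 1 (Full reachability with three segments).** *Let $0\le\nu<1$ and $\delta=\arcsin\nu$.*

*(a) Let $\Theta>\pi+2\delta$ and $\Theta\equiv\theta_f$. In every admissible current of speed at most $\nu$, and for every $g\in\mathbb C$, the pose $(g,\theta_f)$ is reached by an $LSL$ or an $SLS$ path with total turning exactly $\Theta$. In particular, the $4\pi$-arc $LSL$ and $SLS$ paths together give full reachability.*

*(b) Let $0\le\Theta\le\pi+2\delta$. There is a constant current of speed $\nu$ in which an open half-plane of goal positions is missed by all paths with $u\ge0$ and total turning $\Theta$.*

*Proof.* (a) Choose $\delta_1\in(\delta,\pi/2)$ with

$$\pi+\delta+\delta_1\le\Theta. \tag{8}$$

Then choose $A>0$ with $A(\sin\delta_1-\nu)\ge d+\nu\Theta$. Suppose, for a contradiction, that $F\ne g$ on $[0,\Theta]\times[0,\infty)$ and that $E\ne g$ on $[0,A]\times[0,\infty)$.

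*Step 1: the $LSL$ paths.* Let $\varphi$ be a continuous argument of $F-g$. For $\beta\ge A$, (3) gives

$$|F(\alpha,\beta)-g-\beta e^{i\alpha}|\le\beta\sin\delta_1 .$$

Thus $F-g$ makes an angle of at most $\delta_1$ with $e^{i\alpha}$. The set $[0,\Theta]\times[A,\infty)$ is connected. After adding one constant multiple of $2\pi$ to $\varphi$, we therefore have

$$|\varphi(\alpha,\beta)-\alpha|\le\delta_1\qquad(0\le\alpha\le\Theta,\ \beta\ge A). \tag{9}$$

*Step 2: the $SLS$ paths.* Put $H(a,b)=e^{-i\Theta}(E(a,b)-g)$. Increasing $b$ prolongs a segment with heading $\Theta$, so $H$ satisfies (7) with $\mu=\nu$. By Lemma 1, it has a continuous argument $\psi$ with $|\psi(a,b)|<\pi/2$ for large $b$, and

$$|\psi(a,0)|<\pi+\delta\qquad(0\le a\le A). \tag{10}$$

*Step 3: the shared $LS$ paths.* By (6), the functions $\psi(0,b)$ and $\varphi(\Theta,b)-\Theta$ are continuous arguments of the same curve. By (9) and Step 2, both lie in $(-\pi/2,\pi/2)$ for large $b$. Hence they agree for all $b\ge0$. Since $F(\cdot,0)$ is constant, so is $\varphi(\cdot,0)$. It follows that

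$$\psi(0,0)=\varphi(\Theta,0)-\Theta=\varphi(0,0)-\Theta.$$

*Step 4: the shared $SL$ paths.* By (6), the functions $\psi(a,0)$ and $\varphi(0,a)-\Theta$ are also continuous arguments of one curve. They agree at $a=0$ by Step 3, and hence on $[0,A]$. Using (9) and (8),

$$\psi(A,0)=\varphi(0,A)-\Theta\le\delta_1-\Theta\le-\pi-\delta .$$

This contradicts (10), so one of the paths reaches the goal. For the last assertion of (a), take $\Theta=2\pi+\theta_f$, which lies in $(\pi+2\delta,4\pi)$.

(b) Take $w=\nu e^{i\Theta/2}$. The heading of such a path stays in $[0,\Theta]$, so

$$\operatorname{Re}(e^{-i\Theta/2}\dot z)=\cos(\theta-\Theta/2)+\nu\ge\cos(\pi/2+\delta)+\nu=0.$$

No goal with $\operatorname{Re}(e^{-i\Theta/2}g)<0$ is reached. ∎

**Remark 1.** The proof bounds the path parameters. An $LSL$ solution has $\beta\le(d+\nu\Theta)/(1-\nu)$ by (3). If there is none, there is an $SLS$ solution with $a\le A$. For that solution, (3) gives $(1-\nu)b\le|F(0,a)-g|\le2A$.

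**Remark 2.** Three segments are necessary in every admissible current. Paths with at most two segments reach a set of poses of measure zero, because their end poses are locally Lipschitz functions of two parameters. Also, $SLS$ and $SRS$ paths alone do not suffice: in still water, with $\theta_f=0$, they end on the real axis.

### B. Full Reachability of $LSL$ Paths Alone

**Theorem 2 (Sufficient bounds on the shear).** *Let an admissible current have speed at most $\nu<1$ and shear at most $\lambda$.*

*(a) If $\lambda\le(1-\nu)/22$, the $4\pi$-arc $LSL$ paths give full reachability.*

*(b) If the current is steady and $\lambda<1$, the $LSL$ paths with both arcs shorter than $W+\pi$ give full reachability, where*

$$W=\frac{2\pi+2\delta}{1-\lambda}.$$

*In particular, $4\pi$-arcs suffice in a steady current if $\lambda\le\frac{2}{3\pi}\arccos\nu$.*

*Proof.* (a) Choose $\Theta\equiv\theta_f$ in $[3\pi,5\pi)$, and let

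$$J=\big[(\Theta-3\pi)/2,\ (\Theta+3\pi)/2\big].$$

For $\alpha\in J$, both $\alpha$ and $\Theta-\alpha$ lie in $[0,4\pi)$. Put $H(\alpha,\beta)=e^{-i\alpha}(F(\alpha,\beta)-g)$. Since $e^{2\pi\lambda}\le e^{\pi/11}<4/3$, Lemma 2 gives (7) with

$$\mu=\nu+\tfrac{196}{9}\lambda\le\nu+\tfrac{98}{99}(1-\nu)<1.$$

Suppose that $H$ has no zero. By (6), $H(\alpha,0)$ is a nonzero constant times $e^{-i\alpha}$, so its argument changes by $3\pi$ across $J$. Lemma 1 allows only a change smaller than $2\pi+2\arcsin\mu<3\pi$. Hence $H$ has a zero, which gives the required path.

(b) Choose $\Theta\equiv\theta_f$ in $[W,W+2\pi)$, and let

$$J=\big[(\Theta-W)/2,\ (\Theta+W)/2\big].$$

For $\alpha\in J$, both arcs lie in $[0,W+\pi)$. The function $H(\alpha,\beta)=e^{-i\alpha}(X(\alpha,\beta)-Q(\alpha))$ satisfies (7) with $\mu=\nu$.

Suppose that $H$ has no zero. Then $P\ne Q$ on $J$, and (4) gives

$$\frac{d}{d\alpha}\arg H(\alpha,0)=-1+\operatorname{Im}\frac{w(P(\alpha))-w(Q(\alpha))}{P(\alpha)-Q(\alpha)}\le-(1-\lambda).$$

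The argument therefore decreases by at least $(1-\lambda)W=2\pi+2\delta$ across $J$, contrary to Lemma 1. Thus $H$ has a zero, and (5) gives the path. Finally, $W\le3\pi$ is equivalent to $\lambda\le(\pi-2\delta)/(3\pi)=\frac{2}{3\pi}\arccos\nu$. ∎

**Theorem 3 (Sharpness of the steady threshold).** *Let $0<\nu<1$. For each statement below, there are a steady current of speed at most $\nu$ and a goal pose for which it holds.*

*(a) The shear is at most $1$, and no $LSL$ path reaches the goal.*

*(b) For a prescribed $\lambda>1$, the shear is at most $\lambda$, and no $LSL$ or $RSR$ path reaches the goal.*

*(c) For a prescribed $M>0$, the shear is less than $1$, and no $LSL$ or $RSR$ path with both arcs at most $M$ reaches the goal.*

*In (a) and (b), the arc lengths are unrestricted.*

*Proof.* (a) This is the example of Section I-B.

(b) Apply Lemma 3 with $1+2\tau\le\lambda$ and $2\varepsilon\le\min\{\nu,1/2\}$. Take the goal $(-i\varepsilon,0)$. Suppose that a path with arcs $\alpha,\gamma$ reaches it, using the sign $+$ for $LSL$ and $-$ for $RSR$. Then $\alpha+\gamma\equiv0$. The first arc ends at $P_\pm(\alpha)$. By periodicity and uniqueness of trajectories, the last arc starts at $Q_\pm(\alpha)$.

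Since $|w|\le1/2$, the displacement of the $S$ segment lies in the closed cone $K$ of half-angle $\pi/6$ about $e^{\pm i\alpha}$. The vector $Q_\pm(\alpha)-P_\pm(\alpha)$ has length $\varepsilon$, and its angle with $e^{\pm i\alpha}$ is at least $\pi/2-\tau$. Hence

$$\operatorname{dist}\big(Q_\pm(\alpha)-P_\pm(\alpha),K\big)\ge\varepsilon\sin(\pi/3-1/4)>\varepsilon/2, \tag{11}$$

which is a contradiction.

(c) Apply Lemma 3 with $\tau=e^{-M}/16$ and $2\varepsilon\le\min\{\nu,1/2\}$. Keep the goal $(-i\varepsilon,0)$, but use the current $\widetilde w=(1-2\tau)w$. Its shear is at most $1-4\tau^2$, and $|\widetilde w-w|\le4\tau\varepsilon$.

Suppose that a path with $\alpha,\gamma\le M$ reaches the goal in $\widetilde w$. By Gronwall's inequality, its first arc ends within $4\tau\varepsilon e^M=\varepsilon/4$ of $P_\pm(\alpha)$. The same estimate, applied backward from the goal, shows that its last arc starts within $\varepsilon/4$ of $Q_\pm(\alpha)$. The displacement of its $S$ segment still lies in $K$, contrary to (11). ∎

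### C. Time Costs

For a bound on travel time, we use paths whose $S$ segments all have the same heading. This costs one more segment.

**Definition 3.** A *split path* is a path $S^aL^{2\pi}S^bL^\gamma$ with $0\le\gamma<2\pi$, or its mirror image. Let $T_{4\pi}$ be the infimum of the travel times to the goal over the $4\pi$-arc $LSL$ and $RSR$ paths. Let $\widehat T$ be the infimum when split paths are also allowed.

In a uniform current, (2) shows that $S^aL^{2\pi}S^bL^\gamma$ and $S^{a+b}L^{2\pi+\gamma}$ reach the same pose at the same time. Thus $\widehat T=T_{4\pi}$ in that case. For a constant current, $T_{4\pi}$ is the cost of the solution in [2].

**Lemma 4.** *In an admissible current, every goal pose is reached by an $LSL$ path or a left-turning split path with total turning $\Theta=2\pi+\theta_f$.*

*Proof.* For $0\le s\le2\pi$, put $G(s,\beta)=F(s,\beta)$ and $e(s)=e^{is}$. For $s=2\pi+p$ with $0\le p\le1$, put $e(s)=1$, and let $G(s,\beta)$ be the end position of

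$$S^{p\beta}L^{2\pi}S^{(1-p)\beta}L^{\theta_f}.$$

The two definitions agree at $s=2\pi$, and the controls at $s=0$ and $s=2\pi+1$ coincide. Thus $G(\cdot,\beta)$ is a continuous family of closed curves, constant for $\beta=0$. By (2), for large $\beta$,

$$|G(s,\beta)-g-\beta e(s)|\le d+\nu(\Theta+\beta)<\beta.$$

The curve then has winding number $1$ about $g$. If no curve of the family passed through $g$, that winding number would be $0$. ∎

**Theorem 4 (Sharp loss of time).** *Let an admissible current have speed at most $\nu<1$, and let $|w(z,t)-w(z',t)|\le\Omega$ for all $z,z',t$. Then, for every goal pose,*

$$\widehat T\le T^*+\frac{2\pi+\Omega T^*}{1-\nu}. \tag{12}$$

*In particular, $T_{4\pi}\le T^*+2\pi/(1-\nu)$ in every uniform admissible current.*

*For each $\nu$, the constant $2\pi$ cannot be lowered, even for constant currents. For $0<\Omega\le2\nu$, the coefficient of $T^*$ in (12) cannot be lowered, whatever additive constant is used.*

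*Proof.* *The bound.* Let a trajectory $z_0$ reach the goal at time $T_0$, with $\theta(T_0)=\Theta_0\in\mathbb R$. After reflecting the problem if necessary, $\Theta_0\ge0$, and hence $\Theta_0\ge\theta_f$. Since $1-u\ge0$, (2) gives

$$\Big|g-c-\int_0^{T_0}w(z_0(t),t)\,dt\Big|\le\int_0^{T_0}(1-u)\,dt=T_0-\Theta_0 .$$

Let $z$ be the path of Lemma 4, with duration $T$ and total turning $\Theta=2\pi+\theta_f$. Its $S$ segments have a common heading and total duration $T-\Theta$. If $T>T_0$, then (2) and the last inequality give

$$T-\Theta=\Big|g-c-\int_0^Tw(z(t),t)\,dt\Big|\le T_0-\Theta_0+\Omega T_0+\nu(T-T_0).$$

Since $\Theta-\Theta_0\le2\pi$, we obtain $(1-\nu)(T-T_0)\le2\pi+\Omega T_0$. This also holds if $T\le T_0$. Taking the infimum over $T_0$ proves (12).

*Sharpness of $2\pi$.* Let $w=-\nu$. The path $L^\varepsilon R^\varepsilon$ takes time $2\varepsilon$ and reaches heading $0$ at

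$$g=2\sin\varepsilon-2\nu\varepsilon+2i(1-\cos\varepsilon).$$

For small $\varepsilon>0$, both coordinates of $g$ are positive. A path to this pose that turns in only one direction must therefore turn through a positive multiple of $2\pi$. By (2) or its mirror image, its duration satisfies

$$T-2\pi\ge|g+\nu T|\ge\nu T.$$

Thus $\widehat T-T^*\ge2\pi/(1-\nu)-2\varepsilon$.

*Sharpness of the coefficient.* Write $y=\operatorname{Im}z$, and take the horizontal current

$$w(z)=-\nu+\Omega\min\{1,(|y|-2)_+\}.$$

Let the goal be $(D,0)$ with $D>0$. Consider an $LSL$, $RSR$ or split path that reaches it. Its $S$ segments have a common heading, and by (2) or its mirror image their total vertical displacement is zero. Hence none of them changes $y$, and $|y|=1-\cos\theta\le2$ along the whole path. The path meets only the current $-\nu$, so $\widehat T\ge D/(1-\nu)$.

On the other hand, the vehicle can move to $y=3$ by $L^{\pi/2}S^1R^{\pi/2}$, hold heading $0$, and return by $R^{\pi/2}S^1L^{\pi/2}$. This gives $T^*\le D/(1-\nu+\Omega)+O(1)$. Letting $D\to\infty$ shows that the coefficient must be at least $1+\Omega/(1-\nu)$. ∎

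## VI. Results and Discussion

### A. Comparison with the Constant-Current Theorem

Table I lists the families that give full reachability. All currents in it are admissible.

**Table I. Guarantees of full reachability**

| Current | Path types | Arcs | Source |
|---|---|---|---|
| Constant | $LSL$ | $<4\pi$ | [2] |
| Arbitrary | $LSL$ and $SLS$ | $<4\pi$ in total | Theorem 1 |
| $\lambda\le(1-\nu)/22$ | $LSL$ | $<4\pi$ | Theorem 2(a) |
| Steady, $\lambda\le\frac{2}{3\pi}\arccos\nu$ | $LSL$ | $<4\pi$ | Theorem 2(b) |
| Steady, $\lambda<1$ | $LSL$ | $<W+\pi$ | Theorem 2(b) |

In physical units, $\lambda$ is the velocity gradient divided by the maximum turn rate. The steady threshold is therefore reached when the shear equals the turn rate.

For constant currents, [2] shows that arcs longer than $4\pi$ bring no benefit. By Theorems 2(b) and 3(c), this fails for $LSL$ and $RSR$ paths in steady nonuniform currents, where arbitrarily long arcs can be necessary. Adding $SLS$ paths restores the bound $4\pi$.

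### B. Computing the Paths

For $SLS$ paths in any admissible current, and for $LSL$ paths in steady currents or under Theorem 2(a), the goal equation has the form $H(s,b)=0$ with $H$ satisfying (7). Whenever $\operatorname{Re}H(s,0)\le0$, there is a unique $b(s)\ge0$ with $\operatorname{Re}H(s,b(s))=0$. It depends continuously on $s$, because $\operatorname{Re}H$ increases in $b$ at a rate of at least $1-\mu$. The problem thus reduces to one scalar equation,

$$m(s):=\operatorname{Im}H(s,b(s))=0.$$

Under either hypothesis of Theorem 2, a bisection bracket exists. Put $\eta=\arcsin\mu$, and suppose that $H(\cdot,0)$ has no zero. Its argument changes by at least $2\pi+2\eta$ across $J$. On some subinterval it therefore runs from $\pi+\eta$ to $\pi-\eta$, modulo $2\pi$, while staying between these values. Increments of $H$ in $b$ lie within angle $\eta$ of the positive real axis. Hence $m\le0$ at the first end and $m\ge0$ at the second.

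Evaluating $m$ requires integration of the known current. No running-time claim is made here.

## VII. Summary and Future Work

### A. Summary

Full reachability with three segments and less than $4\pi$ of turning holds in every admissible current, provided that $LSL$ is paired with $SLS$. The number of segments is minimal, and so is the threshold $\pi+2\arcsin\nu$ for turning in one direction. For steady currents with a speed bound $0<\nu<1$, $LSL$ paths alone are guaranteed to suffice exactly when the shear bound is below the maximum turn rate. For uniform currents, the $4\pi$-arc paths of [2] lose at most $2\pi/(1-\nu)$ in time, and no smaller bound holds.

### B. Future Work

Two questions remain open. The first is the exact shear threshold for $LSL$ paths when the current is unsteady or the arcs are limited to $4\pi$; the constants in Theorem 2 for these cases are not claimed to be optimal. The second is an efficient certified method for finding the path of Theorem 1 in unsteady currents with large shear.

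## Appendix

### A. Proof of Lemma 1

Put $\eta=\arcsin\mu$. By (7), $\operatorname{Re}H(s,b)$ increases in $b$ at a rate of at least $1-\mu$. Since $J$ is compact, $\operatorname{Re}H>0$ on $J\times[B,\infty)$ for some $B$. This set is connected, so a continuous argument $\psi$ can be chosen with $|\psi|<\pi/2$ there.

Fix $s$. If $\operatorname{Re}H(s,0)\ge0$, then $\operatorname{Re}H(s,b)>0$ for all $b>0$, and so $|\psi(s,0)|\le\pi/2$.

Otherwise, write $H(s,0)=-x+iy_0$ with $x>0$. There is a unique $b_1>0$ at which $H(s,b_1)=iy_1$ is imaginary, and $y_1\ne0$. By conjugation we may assume $y_1>0$. The curve lies in the right half-plane for $b>b_1$, so $\psi(s,b_1)=\pi/2$. It lies in the left half-plane for $b<b_1$, so

$$\psi(s,0)=\pi-\arctan(y_0/x)\in(\pi/2,3\pi/2).$$

By (7), the increment $x+i(y_1-y_0)$ lies in the disc with center $b_1$ and radius $\mu b_1$. Hence $y_1-y_0\le x\tan\eta$. Since $y_1>0$, this gives $y_0/x>-\tan\eta$, and therefore $\psi(s,0)<\pi+\eta$. ∎

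### B. Proof of Lemma 2

Put $\gamma=\Theta-\alpha$. Let $z$ and $\widetilde z$ be the trajectories whose $S$ segments last $\beta$ and $\beta+h$. They agree until $t_0=\alpha+\beta$. At time $t_0+s$, with $0\le s\le\gamma$, their headings are $\alpha+s$ and $\alpha+(s-h)_+$.

Write $\widetilde z(t_0+s)-z(t_0+s)=p(s)+q(s)$. Here $q$ is the integral of the difference of the currents along the two trajectories, and

$$p(s)=e^{i\alpha}\int_0^s\big(e^{i(t-h)_+}-e^{it}\big)\,dt=e^{i\alpha}\int_{(s-h)_+}^{s}(1-e^{it})\,dt.$$

We have $q(0)=0$ and $|q'|\le\lambda(|p|+|q|)$ almost everywhere. Gronwall's inequality, followed by a change in the order of integration, gives

$$|q(\gamma)|\le\lambda\int_0^\gamma e^{\lambda(\gamma-s)}|p(s)|\,ds\le\lambda h\int_0^\gamma e^{\lambda(\gamma-t)}\,2|\sin(t/2)|\,dt.$$

The second step uses that a given $t$ contributes only for $s\in[t,t+h]$. Since $\gamma\le4\pi$,

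$$|q(\gamma)|\le\lambda h\int_0^{4\pi}e^{\lambda(4\pi-t)}\,2|\sin(t/2)|\,dt=\frac{4\lambda(1+e^{2\pi\lambda})^2}{1+4\lambda^2}\,h.$$

Finally, with $T=\Theta+\beta$, identity (2) gives

$$F(\alpha,\beta+h)-F(\alpha,\beta)-he^{i\alpha}=q(\gamma)+\int_T^{T+h}w(\widetilde z(t),t)\,dt.$$

The last integral has modulus at most $\nu h$. ∎

### C. Proof of Lemma 3

Let $\chi_0$ vanish on $[-\tau,\tau]$, increase linearly from $0$ to $2\pi$ on $[\tau,2\pi-\tau]$, and satisfy $\chi_0(s+2\pi)=\chi_0(s)+2\pi$. Convolve it with a smooth, even probability density supported in $[-\tau/2,\tau/2]$. The resulting function $\chi$ vanishes on $[-\tau/2,\tau/2]$ and satisfies

$$\chi(s+2\pi)=\chi(s)+2\pi,\qquad |\chi(s)-s|\le\tau,\qquad 0\le\chi'\le\frac{\pi}{\pi-\tau}\le1+\tau.$$

Define four closed curves by

$$P_\pm(s)=\pm i(1-e^{\pm is}),\qquad Q_\pm(s)=P_\pm(s)-i\varepsilon e^{\pm i\chi(s)}.$$

They solve the required differential equations if we assign the values

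$$w(P_\pm(s))=0,\qquad w(Q_\pm(s))=\pm\varepsilon\chi'(s)e^{\pm i\chi(s)}.$$

These values have modulus at most $(1+\tau)\varepsilon\le2\varepsilon$. We show that, for small $\varepsilon$, any two of them differ by at most $1+2\tau$ times the distance between their points. This also shows that the assignment is well defined. If both values vanish there is nothing to prove, which leaves three cases.

*Case 1: both points lie on the same curve $Q_\pm$.* The functions $e^{\pm i\chi}$ and $\chi'e^{\pm i\chi}$ are smooth and periodic. They are therefore $C$-Lipschitz as functions of $e^{is}$, with $C$ independent of $\varepsilon$. The points with parameters $s,s'$ are at least $(1-C\varepsilon)|e^{is}-e^{is'}|$ apart, while their values differ by at most $C\varepsilon|e^{is}-e^{is'}|$. The claim holds if $C\varepsilon\le1/2$.

*Case 2: one point lies on $Q_\pm$ and the other on $P_\pm$, with the same sign.* The curve $P_\pm$ is the unit circle about $\pm i$, and

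$$|Q_\pm(s)\mp i|=\big|1\pm\varepsilon e^{\pm i(\chi(s)-s)}\big|.$$

For $\varepsilon\le1/2$, the right side differs from $1\pm\varepsilon\cos(\chi(s)-s)$ by at most $\varepsilon^2$. Hence the two points are at least $\varepsilon(\cos\tau-\varepsilon)$ apart. Their values differ by at most $(1+\tau)\varepsilon$. Since $(1+2\tau)\cos\tau>1+\tau$ for $0<\tau\le1/4$, the claim holds for small $\varepsilon$.

*Case 3: the points lie on curves of opposite signs.* One of them is a point $Q_\pm(s)$ with $\chi'(s)\ne0$. It satisfies $\pm\operatorname{Im}z\ge1-\cos(\tau/2)-\varepsilon$, while the other point satisfies $\pm\operatorname{Im}z\le\varepsilon$. Their distance is at least $1-\cos(\tau/2)-2\varepsilon$, and their values differ by at most $4\varepsilon$. The claim again holds for small $\varepsilon$.

Kirszbraun's theorem [15] states that a Lipschitz map from a subset of $\mathbb R^2$ to $\mathbb R^2$ extends to the whole plane with the same Lipschitz constant. Take such an extension, and compose it with the nearest-point projection onto the closed disc of radius $2\varepsilon$ about $0$. This preserves the assigned values and the Lipschitz bound, and gives the required current. ∎
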